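# Optimal Estimation and Selection of Heterogeneous Covariate Effects in Gaussian Designs with Imprecisely Ordered Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Heterogeneous covariate effects can be estimated by sorting $N$ subjects on an auxiliary variable and smoothing along the list, but the list is rarely exactly right. We study sparse linear regression with Gaussian covariates and sub-Gaussian errors, where the effects are an $s$-Hölder function of the true rank, $s>1$. The observed order is an unknown permutation, unrelated to the covariates and errors, that moves no subject by more than $\delta N$ places. For polynomially small $\delta$, and under mild conditions on the dimension, we determine the minimax sup-norm risk for the effect curve up to constants. Its exponent is piecewise linear with infinitely many breakpoints. The cost of misordering is at most of order $\delta^{2s/(s+1)}$, and its power of $\delta$ approaches $s$ as the ordering becomes coarser. A polynomial-time estimator attains the rate without knowing $\delta$, by correcting the order with higher moments of the response. Linear estimators cannot attain it for coarse orderings. We also find the minimax rate when only Spearman's correlation is controlled and is polynomially close to one. Finally, for high-dimensional designs with known covariance, we find the optimal selection threshold for every $\delta$, including the case of no ordering.

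**Keywords:** heterogeneity; auxiliary variable; misordered data; minimax rate; variable selection

## 1. Introduction

Genomic studies increasingly allow the effect of a gene to differ from one patient to the next. With one outcome per patient, this requires some structure. Luo, Zhang and Sun [1] sort the subjects by an auxiliary variable, such as age or lung function, and combine a group Lasso with a penalty on second differences along the list. They observe that the auxiliary variable may be imprecise, because all variables that give the same order give the same estimate. They also break ties at random with little effect, and they ask what can be done when the auxiliary variable is partly or wholly absent.

An imprecise variable, however, usually gives a different order. Calendar age does not rank patients as biological age does. The classical rates for smoothing and for varying-coefficient models [2,3] assume an exact index. It is natural to guess that misplacing subjects by a fraction $\delta$ of the sample costs an error of order $\delta$, unless something is known about how they were misplaced.

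In this study, we show that this guess is too pessimistic, and we find the correct rate. We assume Gaussian covariates, effects of smoothness $s>1$, and an arbitrary misordering that does not depend on the covariates or errors. For polynomially small $\delta$, misordering adds to the usual sup-norm rate the term

$$
\sup_{k\ge2}\ \min\left\{\delta^{\frac{sk}{s+k-1}},\ \Big(\delta^{2k(k-1)}\,\frac{\log N}{N}\Big)^{\frac{s}{2k(s+k-1)+1}}\right\}.
$$

This term does not depend on the number of covariates. Its $k$th entry is the largest change in the effect curve that a misordering can hide in the $k$th conditional moment of the response. When $s=2$, for example, every subject may be misplaced by $N^{0.7}$ positions with no loss in rate.

Our work is related to regression with measurement error. Fan and Truong [4] give optimal rates when the error is additive with a known law. Small-error expansions [5,6] remove bias by using moments of the error. Evdokimov and Zeleneev [7] allow non-classical small errors and use the conditional variance of the response together with an instrument. Schennach and Hu [8] prove identification without side information when the error is independent of the true covariate. Here there is no error law, replicate or instrument.

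A second related literature concerns shuffled data, including linear models with local [9] or unrestricted [10] permutations. The closest work is that of Rigollet and Weed [11], who recover a monotone function from completely shuffled responses at a logarithmic rate. Our curves need not be monotone, and part of the order is retained. We borrow unbiased estimation by Hermite polynomials and lower bounds by moment matching from functional estimation [12–14] and from mixtures of regressions [15]. Second moments are used for selection in random coefficient models in [16].

The present results advance this literature in three respects. First, to our knowledge, they give the first matching upper and lower bounds for smooth regression under an arbitrary local misordering. Second, they show when smoothing along the list is not enough, and they provide an optimal replacement. Finally, they show that selection is much less sensitive to the order than estimation is.

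Section 2 gives the model, the estimator and the theorems. Section 3 works out an example, and Section 4 discusses limitations. All proofs are in Appendices A–E.

## 2. Materials and Methods

Number the subjects $n=1,\dots,N$ in the order of the auxiliary variable, and let $\pi(n)$ be the true rank of subject $n$. Write $w_n=n/N$ and $u_n=\pi(n)/N$. We observe a row vector $X^n\in\mathbb R^p$ with covariance $\Sigma$ and a response

$$
y^n=X^n\beta(u_n)+\varepsilon^n. \tag{1}
$$

The curve $\beta:[0,1]\to\mathbb R^p$ and the permutation $\pi$ are unknown and nonrandom. A random permutation that is independent of the covariates and errors is covered by conditioning. The model of [1] corresponds to $\pi(n)=n$. The loss is

$$
\|\hat\beta-\beta\|_N=\max_{n\le N}\|\hat\beta(w_n)-\beta(w_n)\|_2 .
$$

**Remark 1.** *The target is the list of coefficient vectors in their true order. Deciding which subject owns which vector is a different problem. On a linear curve, exchanging two subjects who are $\delta N$ places apart changes their own coefficients by order $\delta$, and the exchange cannot be reliably detected.*

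We first describe how to estimate one projection of $\beta$ on one window. The construction uses the constants $s$ and $C_0$ of Section 2.2 and an integer $K\ge2$. Put $\ell=\lceil s\rceil-1$. Let $I=\{n_0+1,\dots,n_0+m\}$ be a window, where $\ell+1$ divides $m$, and set

$$
h=m/N,\qquad \rho=h^s,\qquad \nu=\sqrt{\log N/m},\qquad t_n=(n-n_0)/m .
$$

We only use window sizes with $\nu\le\rho$.

For a unit vector $\theta$, let $f=\theta^\top\Sigma\beta$, $Z_n=X^n\theta$ and $v=\theta^\top\Sigma\theta$. Let $H_k(z;v)$ be the monic Hermite polynomial of degree $k$ for the law $N(0,v)$. The response $y^n$ equals $f(u_n)Z_n/v$ plus a variable independent of $Z_n$. Orthogonality therefore gives

$$
E\big[(y^n)^kH_k(Z_n;v)/k!\big]=f(u_n)^k . \tag{2}
$$

Let $T_{nk}=(y^n)^kH_k(Z_n;\hat v)/k!$, where $\hat v=m^{-1}\sum_{n\in I}Z_n^2$.

A *candidate* is a polynomial $Q(t)=\sum_{i\le\ell}b_it^i$ with $b_i\in\rho\mathbb Z$ and $|b_i|\le C_0h^i$. For any polynomial, write $|Q|_1=\sum_{i\ge0}|b_i|$ and $a(Q)=\sum_{i\ge1}|b_i|$. To a candidate with $a=a(Q)>\rho$ we attach three objects.

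- *An interval.* Cut $[0,1]$ into $L$ equal intervals, and let $J$ be the one whose left endpoint maximizes $|Q'|$. For a large enough $L=L(\ell)$, equivalence of norms on polynomials gives $|Q'|\ge ca$ on $J$, with $c=c(\ell)>0$.
- *Test functions.* Let $\psi_r(t)=t^r\phi_J(t)$ for $0\le r\le\ell$. Here $\phi_J$ is a translate of a fixed, nonzero, nonnegative $C^{K+1}$ spline, supported in the middle third of $J$.
- *An order.* Let $\kappa$ be the largest $k\in\{1,\dots,K-1\}$ such that $\nu\le\rho a^{k-1}$.

With $D_Q=(1/Q')\,d/dt$, define

$$
S_r(Q)=\frac1m\sum_{n\in I:\ t_n\in J}\ \sum_{k=1}^{\kappa}\frac{(D_Q^{k-1}\psi_r)(t_n)}{k!}\sum_{i=0}^k\binom ki(-Q(t_n))^{k-i}\,T_{ni}. \tag{3}
$$

If $a(Q)\le\rho$, set $S_r(Q)=0$.

Let $\tilde Q$ be the polynomial of degree at most $\ell$ whose averages over $\ell+1$ equal subintervals of $[0,1]$ equal the corresponding block means of $T_{n1}$. For a small constant $c_0>0$, we estimate $f(w_n)$ by $\hat Q(t_n)$, where $\hat Q$ minimizes

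$$
\max_{0\le r\le\ell}|S_r(Q)|+\big(|Q-\tilde Q|_1-c_0\,a(Q)\big)_+ \tag{4}
$$

over all candidates.

**Rationale.** Whatever the permutation, every function $\chi$ satisfies

$$
\sum_{n=1}^N\{\chi(u_n)-\chi(w_n)\}=0. \tag{5}
$$

Taking $\chi'=\psi\beta'$ for a smooth weight $\psi$ gives

$$
\Big\|\sum_n\psi(w_n)\{\beta(u_n)-\beta(w_n)\}\Big\|_2\le\frac12\|\psi'\|_\infty\sup_u\|\beta'(u)\|_2\sum_n(u_n-w_n)^2 . \tag{6}
$$

Thus ranking errors cancel to first order. To go further, note that where $f$ is monotone, a function of position is also a function of the value of $f$. It can then be expanded in powers of $f(u_n)-f(w_n)$, and (2) estimates these powers although $u_n$ is unknown. Statistic (3) is identity (5) expanded in this way.

Each further term multiplies the bias by $\delta/h$ and the noise by $1/a$. The order $\kappa$ is the highest that the local slope can afford. The penalty in (4) keeps the fit in the region where the expansion is valid.

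### 2.1. Computation

Consider the sizes $m=(\ell+1)2^i$ with $\nu\le\rho$ and $m\le N/3$. For each size, cover the subjects by $\lceil N/m\rceil$ windows, using the first window wherever two overlap. Each window $I$ has an adjacent, disjoint run $I'$ of $m$ subjects. The algorithm uses two large constants $C_1$ and $C_2$.

1. Split $I'$ into $\ell+1$ equal blocks. On each block, fit an ordinary Lasso with penalty level $C_1\sqrt{\log(pN)/m}$. Let the columns of $\Theta$ be an orthonormal basis for the span of these fits.
2. For each column $\theta$ of $\Theta$, minimize (4) on $I$. Collect the estimates in a vector $\hat{\mathbf f}(w_n)$.
3. Let $\hat\Gamma=m^{-1}\sum_{n\in I}(X^n\Theta)^\top X^n\Theta$. Let $\hat\beta_h(w_n)$ be the projection of $\Theta\hat\Gamma^{-1}\hat{\mathbf f}(w_n)$ onto the unit ball, or zero if $\Theta$ is empty.
4. Following Lepski [17], return $\hat\beta_h$ for the smallest $h$ such that $\|\hat\beta_h-\hat\beta_{h'}\|_N\le2C_2(h')^s$ for all larger $h'$ in the grid.

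There are $O(N^{(\ell+1)/2})$ candidates, so the running time is polynomial in $N$ and $p$. The procedure does not use $\delta$, $\Sigma$, the sparsity or the error distribution.

### 2.2. Statistical Properties

Fix $s>1$, $C_0\ge2$ and an integer $K\ge2$. Constants $c$ and $C$, those implied by $\asymp$ and $O$, and the meaning of "large $N$" depend only on these three numbers unless stated otherwise. We use the following conditions.

(C0) The errors are i.i.d., centered and independent of the covariates, with sub-Gaussian norm at most $C_0$.

(C1) The $X^n$ are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$.

(C2) At most $q$ components of $\beta$ are nonzero, where $1\le q\le p$. Moreover, $\|\beta^{(i)}(u)\|_2\le1$ for $0\le i\le\ell$, and $\|\beta^{(\ell)}(u)-\beta^{(\ell)}(u')\|_2\le|u-u'|^{s-\ell}$.

(C3) $q\log(pN)\le N$, and either $q\le C_0$ or $p\ge\max(N,q^2)$.

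(C4) $\max_n|\pi(n)-n|\le\delta N$.

Condition (C1) includes the autoregressive Gaussian designs simulated in [1]. Condition (C4) allows systematic and position-dependent errors, as well as ties broken within groups of at most $\delta N$ subjects. When $\delta=1$, there is no auxiliary variable at all.

Let $R_N(\delta)=\inf_{\hat\beta}\sup E\|\hat\beta-\beta\|_N$, where the supremum is over all models satisfying (C0)–(C2) and (C4). Define

$$
h_0=\Big(\frac{q\log(pN)}N\Big)^{\frac1{2s+1}},\qquad A_k=\delta^{\frac k{s+k-1}},\qquad B_k=\Big(\delta^{2k(k-1)}\frac{\log N}N\Big)^{\frac1{2k(s+k-1)+1}} .
$$

**Theorem 1.** *Assume (C3).*

*(a) If $\delta\le N^{-1/(2K)}$ and $N$ is large, then*

$$
R_N(\delta)\asymp h_*^s,\qquad h_*=\max\Big\{h_0,\ \sup_{k\ge2}\min(A_k,B_k)\Big\}.
$$

*The estimator of Section 2.1, with suitable $c_0,C_1,C_2$, attains this rate. The lower bound holds even when $\Sigma$ is the identity and the errors are $N(0,1)$.*

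*(b) If $\delta\in(0,1]$ is fixed and $h_0\to0$, then $c\delta^s\le\liminf_NR_N(\delta)\le\limsup_NR_N(\delta)\le C\delta^s$.*

The proof is in Appendices B and C. Since $K$ is arbitrary, part (a) covers $\delta=N^{-\alpha}$ for every $\alpha>0$.

The theorem also holds for ordinary nonparametric regression, where $p=q=1$, $X^n\equiv1$ and the errors are $N(0,1)$. For the upper bound, use $T_{nk}=H_k(y^n;1)$ and omit the subspace. The lower-bound proofs apply with the covariate set to one.

The next result shows that the gain from higher moments needs both a nonlinear estimator and more than mean-square control of the ranking errors.

**Theorem 2.** *Assume (C3), and let $N$ be large.*

*(a) Let $N^{-1/3}\le\delta\le N^{-1/(2K)}$. Every estimator that is linear in the responses, given the covariates, has worst-case risk at least $c\,\delta^{2s/(s+1)}$. This holds even if it is known that only the first covariate is relevant.*

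*(b) Replace (C4) by the condition that Spearman's correlation between $n$ and $\pi(n)$ is at least $1-\Delta$, where $\Delta\le N^{-1/K}$. Then the minimax risk is of order $h_0^s+\Delta^{s/(s+2)}$.*

The proof is in Appendix D. Part (a) applies to kernel and spline smoothers with fixed tuning. It also applies to the refitted estimator of [1] for any fixed set of covariates and smoothing parameter.

For selection, let $\omega=\log p/N$ and

$$
\mu_*=\max\Big\{\omega^{\frac s{2s+1}},\ \min\big[\delta^s,\ (\delta\omega)^{\frac s{4s+2}}\big]\Big\}.
$$

**Theorem 3.** *Assume (C0)–(C2) and (C4), with any $\delta\in[0,1]$. Let $\Sigma$ be known, let $N\le p\le\exp(N^{1/10})$, and let $N$ be large. If every nonzero component satisfies $\sup_u|\beta_j(u)|\ge C\mu_*$, then a polynomial-time rule that uses neither $\delta$ nor $q$ selects exactly the nonzero components with probability at least $1-1/N$. If $C$ is replaced by a small constant $c$, every rule fails with probability at least $1/5$ in some such model.*

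The proof is in Appendix E. Losing the order altogether thus replaces the selection threshold by its square root, although by Theorem 1(b) it makes uniformly consistent estimation impossible.

## 3. An Example

Let $q$ be bounded, $p$ polynomial in $N$, and $\delta=N^{-\alpha}$. Up to logarithmic factors, the minimax risk is $N^{-\gamma(\alpha)}$, where

$$
\gamma(\alpha)=\min\left\{\frac s{2s+1},\ \min_{k\ge2}\max\left[\frac{sk\alpha}{s+k-1},\ \frac{s\{2k(k-1)\alpha+1\}}{2k(s+k-1)+1}\right]\right\}.
$$

We have $\gamma(\alpha)<s\alpha$ for all $\alpha>0$, while $\gamma(\alpha)/\alpha\to s$ as $\alpha\to0$. Hence $\gamma$ is not linear on any interval $(0,\alpha_0)$, and it has infinitely many breakpoints. Table 1 lists the first pieces for $s=2$, the smoothness suggested by the penalty in [1].

**Table 1.** The minimax exponent for $s=2$.

| Range of $\alpha$ | $\gamma(\alpha)$ | Dominant term |
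|---|---|---|
| $[3/10,\infty)$ | $2/5$ | $h_0$ |
| $[3/14,3/10]$ | $4\alpha/3$ | $A_2$ |
| $[4/23,3/14]$ | $(8\alpha+2)/13$ | $B_2$ |
| $[4/27,4/23]$ | $3\alpha/2$ | $A_3$ |
| $[1/8,4/27]$ | $(24\alpha+2)/25$ | $B_3$ |
| $[5/44,1/8]$ | $8\alpha/5$ | $A_4$ |

Linear estimators lose a power of $N$ whenever $\alpha<3/14$. At $\alpha=1/8$, for instance, positions are uncertain to within $N^{-1/8}$ and linear estimators cannot improve on $N^{-1/6}$. The curve can nevertheless be recovered to within $N^{-1/5}$.

## 4. Discussion

An auxiliary variable can be imprecise in a much stronger sense than order-preserving distortion. Because every true rank is occupied exactly once, ranking errors obey the conservation law (5). Higher moments of the response allow that law to be used to any order, and Theorem 1 shows that no method can do better in rate.

Several questions remain open. We have not treated orderings that depend on the covariates or the outcome, general non-Gaussian designs, or unknown smoothness. Theorem 1 does not give the exact order when $\delta\to0$ more slowly than every power of $N$. The constants are not optimized, and no numerical study is reported, so the gain at the sample sizes of [1] remains to be assessed.

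## Appendix A. Three Lemmas

**Lemma A1.** *Let $\xi_1,\dots,\xi_m$, with $m\le N$, be independent. Suppose each is a polynomial of degree at most $d$, with bounded coefficients, in two variables of bounded sub-Gaussian norm. For $x\ge\log N$, with probability at least $1-e^{-10x}$,*

$$
\Big|\sum_n(\xi_n-E\xi_n)\Big|\le C_d\big(\sqrt{mx}+x^{1+d/2}\big).
$$

**Proof.** The second moments are bounded, and $P(|\xi_n|>C_d'x^{d/2})\le e^{-30x}$. By Cauchy–Schwarz, truncation at this level changes each mean by at most a constant times $e^{-15x}$. Apply Bernstein's inequality to the truncated variables. □

**Lemma A2.** *Assume (C0) and (C1). Suppose $m$ subjects have responses $X^nb_n+\sigma_n\varepsilon^n$, where the $b_n$ and $\sigma_n$ are nonrandom, $\|b_n\|_2+|\sigma_n|\le C$, and the $b_n$ have a common support of size at most $q$. Let $\bar b$ be their average. If $m/(q\log(pN))$ and $C_1$ are large enough, the Lasso with level $\lambda=C_1\sqrt{\log(pN)/m}$ satisfies*

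$$
\|\hat b-\bar b\|_2\le C\sqrt{q\log(pN)/m}
$$

*with probability at least $1-N^{-9}$.*

**Proof.** The vector $m^{-1}\sum_n(X^n)^\top\{X^n(b_n-\bar b)+\sigma_n\varepsilon^n\}$ has mean zero. Its coordinates are averages of independent sub-exponential variables. By Bernstein's inequality, they are all at most $\lambda/2$ in absolute value with probability at least $1-N^{-10}$.

Let $z=\hat b-\bar b$, and let $\mathbf X$ be the design matrix. Comparing the Lasso objective at $\hat b$ and $\bar b$ gives

$$
\|z\|_1\le4\sqrt q\|z\|_2,\qquad \|\mathbf Xz\|_2^2/m\le3\lambda\sqrt q\|z\|_2 .
$$

By Theorem 1 of [18], with probability at least $1-Ce^{-cm}$, all vectors $z$ satisfy

$$
\|\mathbf Xz\|_2/\sqrt m\ge\tfrac14\|\Sigma^{1/2}z\|_2-9\max_j\Sigma_{jj}^{1/2}\sqrt{\log p/m}\,\|z\|_1 .
$$

For our $z$, the right side is at least $c\|z\|_2$. The claim follows. □

In all lower bounds, $\Sigma$ is the identity and the errors are $N(0,1)$. We write $\mathbf e_j$ for the coordinate vectors, and $\phi$ for a fixed smooth probability density with compact support in $(-1,1)$.

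A *scenario* consists of a curve $\beta=f\mathbf e_j$ satisfying (C2) with $\|f'\|_\infty\le1/100$, and a random pair $(U,W)$ with uniform marginals on $[0,1]$. Its *law* is that of $(W,X,X_jf(U)+\varepsilon)$, where $(U,W)$, $X$ and $\varepsilon$ are independent.

A scenario generates a random permutation. Draw $N$ independent pairs and sort them by $W$ to obtain $(U^n,W^n)$. Let $\pi(n)$ be the rank of $U^n$. The moments of uniform order statistics and the Dvoretzky–Kiefer–Wolfowitz inequality give

$$
E\sum_n(U^n-u_n)^2\le\tfrac12,\qquad P\big(\max_n|U^n-u_n|>N^{-2/5}\big)\le2e^{-2N^{1/5}}, \tag{A1}
$$

and the same bounds hold for $W^n-w_n$. In particular, if $|U-W|\le\delta/2$ and $\delta\ge N^{-1/3}$, then for large $N$, (C4) fails with probability at most $4e^{-2N^{1/5}}$.

**Lemma A3.** *Consider $M\ge2$ scenarios with laws $\mathsf P_i$. Suppose that in each of them, $\pi$ lies in a set $\Pi$ with probability at least $0.99$. Suppose also that $N\,\mathrm{KL}(\mathsf P_i\|\mathsf P_0)\le(\log M)/100$ for one law $\mathsf P_0$. Then any rule that guesses $i$ from data following (1) errs with probability at least $1/5$ for some $i$ and some $\pi\in\Pi$.*

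**Proof.** First generate the responses with $f(U^n)$ in place of $f(u_n)$. The data are then a function of $N$ independent draws from $\mathsf P_i$. By Fano's inequality, or Pinsker's if $M=2$ (see [19]), the average error probability is at least $1/4$.

Now restore $f(u_n)$. By (A1), the Kullback–Leibler divergence between the two joint laws of the pairs and the data is at most $\|f'\|_\infty^2/4$. Probabilities therefore change by at most $0.01$. Excluding $\pi\notin\Pi$ costs at most another $0.01$. □

If the curves are pairwise at least $2r$ apart in $\|\cdot\|_N$, the lemma bounds the minimax risk below by $r/5$.

## Appendix B. Proof of Theorem 1: Upper Bounds

Assume first that $\delta^{2K}\le1/N$. Then

$$
A_K^{2K(s+K-1)+1}\le\delta^{2K^2}\le\delta^{2K(K-1)}/N,
$$

so $A_K\le B_K$. Since $A_k$ is nonincreasing in $k$, only $k\le K$ matters in the definition of $h_*$. Also $h_*\ge A_K\ge\delta$.

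Fix a grid value $h\ge C_*h_*$, where $C_*$ is a large constant, and put $\eta=\delta/h\le1/C_*$. The definitions give

$$
h\ge A_k\iff h\eta^k\le\rho,\qquad h\ge B_k\iff\nu\eta^{k(k-1)}\le\rho^k . \tag{A2}
$$

Note also that $m\ge N^{2/3}$ and $1/m\le\nu\le\rho$.

Fix a window $I$ and condition on the data in $I'$, so that $\theta$ is fixed. For all $n\le N$, let $\tau_n=(\pi(n)-n_0)/m$, so that $|\tau_n-t_n|\le\eta$. Let $g(t)=f((n_0+mt)/N)$. Round the coefficients of the degree-$\ell$ Taylor polynomial of $g$ at $0$ towards zero, to multiples of $\rho$. This gives a candidate $P$ with $|g-P|\le C\rho$ wherever $g$ is defined in $[-1,2]$.

*Step 1: the order is high enough.* We claim that every candidate with $a=a(Q)>\rho$ satisfies

$$
a\eta^{\kappa+1}\le C\rho. \tag{A3}
$$

Let $k=\kappa+1$. If $h\ge A_k$, the claim follows from $a\le Ch$ and (A2). Otherwise $k<K$ and $h\ge B_k$. Maximality of $\kappa$ then gives $a^{k-1}<\nu/\rho$, and (A2) gives $(a\eta^k)^{k-1}\le\rho^{k-1}$.

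*Step 2: the noise.* With probability at least $1-N^{-8}$,

$$
\max_{k<K}\ \max_{n_1\in I}\Big|\frac1m\sum_{n_0<n\le n_1}\{T_{nk}-g(\tau_n)^k\}\Big|\le C\nu. \tag{A4}
$$

With $v$ in place of $\hat v$, this follows from (2) and Lemma A1. The same lemma gives $|\hat v-v|\le C\nu$ and bounds the averages of $1+(y^n)^{2K}+Z_n^{2K}$ by a constant. Replacing $v$ by $\hat v$ therefore costs $O(\nu)$.

Work on the event (A4). Let $\bar S_r(Q)$ be (3) with $g(\tau_n)^i$ in place of $T_{ni}$. On $J$, the function $Q'/a$ is bounded away from zero and has bounded derivatives. Hence $\|D_Q^{k-1}\psi_r\|_{C^1}\le Ca^{1-k}$ for $k\le K$. Since $a\le C$, summation by parts gives, simultaneously for all candidates with $a>\rho$,

$$
|S_r(Q)-\bar S_r(Q)|\le Ca^{1-\kappa}\nu\le C\rho .
$$

*Step 3: the cancellation.* Let $e=|Q-P|_1$, and suppose that $a>\rho$ and $e\le a$. We show that

$$
S_r(Q)=\int\psi_r(P-Q)\,dt+O(\rho+\eta e+e^2/a). \tag{A5}
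$$

Define $F$ on $\mathbb R$, up to a constant, by $F'=\psi_r\circ(Q|_J)^{-1}$ on $Q(J)$ and $F'=0$ elsewhere. For $1\le k\le K$, we have $F^{(k)}\circ Q=D_Q^{k-1}\psi_r$ on $J$ and $\|F^{(k)}\|_\infty\le Ca^{1-k}$.

Let $J_1$ be the middle two thirds of $J$, and take $C_*>6L$. Then $t_n\in J_1$ implies $\tau_n\in J$. The innermost sum in $\bar S_r$ equals $\{g(\tau_n)-Q(t_n)\}^k$, and

$$
|g(\tau_n)-Q(t_n)|\le C(a\eta+e+\rho).
$$

Taylor's theorem therefore gives

$$
\bar S_r(Q)=\frac1m\sum_{t_n\in J_1}\{F(g(\tau_n))-F(Q(t_n))\}+O\big(a^{-\kappa}(a\eta+e+\rho)^{\kappa+1}\big).
$$

By (A3), the remainder is $O(\rho+e^2/a)$.

Extend $\chi=F\circ Q$ from $J$ to $\mathbb R$ continuously, by a constant on each side. Then $\chi$ is constant on each side of the middle third of $J$, so $\chi(\tau_n)=\chi(t_n)$ whenever $t_n\notin J_1$. Because $\pi$ is a permutation,

$$
\sum_{t_n\in J_1}\{\chi(\tau_n)-\chi(t_n)\}=\sum_{n=1}^N\{\chi(\tau_n)-\chi(t_n)\}=0 .
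$$

We may thus replace $F(Q(t_n))$ by $F(Q(\tau_n))$ in the expansion, with no error. Finally,

$$
\begin{aligned}
F(g(\tau_n))-F(Q(\tau_n))&=\psi_r(\tau_n)(g-Q)(\tau_n)+O\big((e+\rho)^2/a\big)\\
&=\psi_r(t_n)(P-Q)(t_n)+O(\rho+\eta e+e^2/a).
\end{aligned}
$$

Replacing the Riemann sum by its integral costs $O(e/m)=O(\rho)$. This proves (A5).

*Step 4: the minimizer.* A polynomial of degree at most $\ell$ with zero average on $\ell+1$ disjoint intervals has $\ell+1$ zeros, and so vanishes. The map from coefficients to block averages is therefore invertible. By (A4),

$$
|\tilde Q-P|_1\le C(\eta\,a(P)+\rho)\le c_0a(P)+C\rho,
$$

provided that $C_*$ is large in terms of $c_0$. Together with (A5) at $Q=P$, this shows that the minimum of (4) is $O(\rho)$.

Now let $e=|\hat Q-P|_1$ and $a=a(\hat Q)$, and take $c_0\le1/8$. Since $a(P)\le a+e$, the penalty gives $e\le c_0(2a+e)+C\rho$. Hence $e\le4c_0a+C\rho$. So either $e=O(\rho)$, or both $a>\rho$ and $e\le8c_0a$.

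In the second case, use (A5) and the positive definiteness of the matrix $(\int t^{r+i}\phi_J)_{r,i}$ to obtain

$$
ce\le\max_r\Big|\int\psi_r(P-\hat Q)\,dt\Big|\le C\rho+C(\eta+8c_0)e .
$$

The constants here do not depend on $c_0$ or $C_*$. Choosing $c_0$ small and then $C_*$ large gives $e=O(\rho)$ in this case too. Thus $|\hat Q(t_n)-f(w_n)|\le C\rho$ for all $n\in I$.

*Step 5: the subspace.* In the local coordinate of $I'$, the curve $\beta$ is within $C\rho$ of a vector polynomial $\sum_{i\le\ell}\mathbf b_it^i$ on the part of $[-1,2]$ where it is defined. This part includes the window $I$.

Since $h\ge C_*h_0$, Lemma A2 applies. It shows that the $r$th Lasso fit equals $\sum_iM_{ri}\mathbf b_i+O(\rho)$, where $M_{ri}$ is the average over block $r$ of the $i$th power of the true local position. The matrix $(M_{ri})$ is within $O(\eta+1/m)$ of the invertible matrix in Step 4, so it has a bounded inverse. Hence each $\mathbf b_i$ is within $C\rho$ of the range of $\Theta$. So is $\beta(w_n)$ for each $n\in I$.

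Let $\Gamma=\Theta^\top\Sigma\Theta$. The vector $\Theta\Gamma^{-1}\Theta^\top\Sigma\beta(w_n)$ is the $\Sigma$-orthogonal projection of $\beta(w_n)$ onto that range, so it is within $C\rho$ of $\beta(w_n)$. Step 4 estimates $\Theta^\top\Sigma\beta(w_n)$ to within $C\rho$, and Lemma A1 gives $\|\hat\Gamma-\Gamma\|\le C\nu$.

A union bound now shows that, with probability at least $1-N^{-2}$,

$$
\|\hat\beta_h-\beta\|_N\le C_2h^s\quad\text{for all grid values }h\ge C_*h_* .
$$

*Step 6: the bandwidth.* Let $h_1$ be the smallest such grid value, so that $h_1\le2C_*h_*$. On the above event, $h_1$ passes the test in item 4 of the algorithm. The returned estimator is then within $2C_2h_1^s$ of $\hat\beta_{h_1}$, and so within $3C_2h_1^s$ of $\beta$. Off the event, the loss is at most $2$. If no such grid value exists, then $h_*\ge c$ and the bound is trivial. This proves the upper bound in (a).

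*Step 7: fixed $\delta$.* For (b), put $h=2C_*\delta$ and $\rho=h^s$. We may assume $h\le1/3$, since otherwise the bound is trivial. Let $m$ be the largest multiple of $\ell+1$ not exceeding $Nh$. The candidates now form a finite set that does not depend on $N$.

For each of the finitely many functions $F$ in Step 3, choose a polynomial $\sum_id_ix^i$ within $\rho$ of $F$ on $[-C_0,C_0]$. Replace (3) by

$$
\frac1m\sum_{t_n\in J_1}\Big\{\sum_id_iT_{ni}-F(Q(t_n))\Big\}.
$$

Its noise tends to zero in probability, and the approximation error $\rho$ takes the place of the first Taylor remainder. The rest of Steps 3–5 is unchanged. The loss is therefore at most $C\delta^s$ with probability tending to one. □

## Appendix C. Proof of Theorem 1: Lower Bounds

*The term $h_0^s$.* Take $\pi$ to be the identity and $h=h_0/10$. Consider curves $c_1h^s\phi((u-z)/h)\theta$, where $c_1$ is small and the centers $z\in[1/4,3/4]$ are $5h$ apart.

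If $q\le C_0$, let $\theta$ range over the vectors $\pm\mathbf e_j$. Otherwise, the Gilbert–Varshamov bound gives $\exp(cq\log(p/q))$ unit $q$-sparse vectors at mutual distance at least $c$. By (C3), in either case we obtain $M$ curves with $\log M\ge cq\log(pN)$, separated by $cc_1h^s$. Each data law has divergence at most $Cc_1^2Nh^{2s+1}$ from the law with $\beta=0$. Fano's inequality gives the bound.

*The term $\delta^s$.* We may assume $\delta\ge h_0$. Let $d=\lfloor\delta N/2\rfloor/N$. Compare a bump of height $cd^s$ on $[0,d]$, with subjects in the right order, to its translate on $[d,2d]$, with the first two blocks of $dN$ subjects exchanged. The data have the same law in both cases. Thus $R_N(\delta)\ge c\delta^s$, which completes the proof of (b).

*The remaining terms.* Fix $2\le k\le K$ and let $h=\min(A_k,B_k)$. By the preceding bounds, we may assume that $h\ge h_0$ and that $h/\delta$ exceeds a large constant. From $h\le A_k$ we get

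$$
\delta\ge h^{(s+1)/2}\ge N^{-1/3},\qquad h\le\delta^{1/s}\le N^{-1/(2Ks)} .
$$

Set $d=\delta/4$, $\eta=d/h$ and $\lambda=c_1h^{s-1}(h/\delta)^k$. Since $h\le A_k$, we have $\lambda\le c_1$.

Let $W$ be uniform on $[0,1]$. Let $V$ be $W+d\xi$, reflected into $[0,1]$ at the endpoints. In the base scenario, $\xi$ is independent of $W$ and uniform on $[-1,1]$. Then $V$ is uniform, and we take $U=V$ and $f_0(u)=\lambda u$.

Choose $M\asymp1/h$ centers $z_i\in[1/4,3/4]$, spaced $5h$ apart. In scenario $i$, give $\xi$ the conditional density

$$
\tfrac12+\zeta\,\phi\big((W-z_i)/h\big)\,\phi^{(k)}(x),\qquad |x|\le1,
$$

where $\zeta$ is a small constant. The conditional moments of $\xi$ of order less than $k$ are unchanged. No reflection occurs where the density is perturbed. After $k-1$ integrations by parts, the distribution function of $V$ is

$$
G_i(v)=v+\zeta h\eta^k\,\Psi\Big(\frac{v-z_i}h\Big),\qquad \Psi(t)=\int\phi^{(k-1)}(t-\eta x)\phi(x)\,dx .
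$$

The function $\Psi$ is supported in $[-2,2]$, and each of its derivatives is bounded uniformly in $\eta$. Also $\|\Psi\|_\infty\ge c$, because $\eta$ is small.

For small $\zeta$, we have $G_i'\ge1/2$. Set $U=G_i(V)$ and $f_i=\lambda G_i^{-1}$. Then $U$ is uniform, $|U-W|\le2d=\delta/2$, and $f_i(U)=\lambda V$. Moreover,

$$
f_i(u)=\lambda u-c_1\zeta4^{-k}h^s\,(\Psi\circ\iota)\Big(\frac{u-z_i}h\Big),
$$

where $\iota$ is the inverse of $t\mapsto t+\zeta\eta^k\Psi(t)$. The derivatives of $\iota$ are bounded. For small $c_1$, the curves $f_i\mathbf e_1$ therefore define scenarios, and they are pairwise at least $cc_1h^s$ apart.

It remains to bound the divergence from the base scenario. Condition on $X_1=x$ and $W=w$. The two conditional laws of the response agree unless $|w-z_i|\le h$. In that case, up to a common shift, they are laws of $b\xi+\varepsilon$ with $b=\lambda dx$. Call their densities $p_i$ and $p_0$, and let $\varphi$ be the standard normal density.

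If $|b|\le1$, Jensen's inequality gives $p_0\ge e^{-1/2}\varphi$. The Hermite expansion then gives

$$
\mathrm{KL}(p_i\|p_0)\le e^{1/2}\int\frac{(p_i-p_0)^2}{\varphi}=e^{1/2}\sum_{r\ge k}\frac{b^{2r}}{r!}\big(E_i\xi^r-E_0\xi^r\big)^2\le Cb^{2k}. \tag{A6}
$$

If $|b|>1$, the final bound still holds, because $p_i/p_0\le2$. Integrating over $x$ and $w$, and using $h\le B_k$, we find

$$
N\,\mathrm{KL}(\mathsf P_i\|\mathsf P_0)\le CNh(\lambda\delta)^{2k}=Cc_1^{2k}\,\frac{Nh^{2k(s+k-1)+1}}{\delta^{2k(k-1)}}\le Cc_1^{2k}\log N .
$$

Since $\log M\ge c\log N$, Lemma A3 applies for small $c_1$. It gives $R_N(\delta)\ge ch^s$. □

## Appendix D. Proof of Theorem 2

*(a)* Use the last construction with $k=2$ and $h=A_2$, so that $\lambda=c_1$. The inequality $h\le B_k$ was needed only for the divergence bound, which we do not use here. Keep scenarios $0$ and $1$. They have the same $E(V\mid W)$, so $E_if_i(U^n)$ does not depend on $i$.

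Let $\bar b^i_n$ be the expectation of $f_i(u_n)$ in scenario $i$, given that (C4) holds. By (A1),

$$
\sum_n(\bar b_n^0-\bar b_n^1)^2\le Cc_1^2+o(1).
$$

The two models $y^n=X_1^n\bar b_n^i+\varepsilon^n$ therefore have small divergence. In one of them, any given estimator has expected distance at least $cA_2^s$ from $f_i\mathbf e_1$.

For a linear estimator, apply Jensen's inequality to the average over $\pi$. It shows that this expected distance is at most the worst-case risk in model (1). Since $A_2^s=\delta^{2s/(s+1)}$, part (a) follows.

*(b), upper bound.* The assumption is equivalent to $N^{-1}\sum_n(u_n-w_n)^2\le(1-N^{-2})\Delta/6$. Take $h=m/N$ to be a large constant multiple of $\max(h_0,\Delta^{1/(s+2)})$. If this exceeds $1$, the zero estimator suffices.

Given a grid point $u$, choose a window of $m$ subjects that contains it. Choose $\psi$, supported inside the corresponding interval, with $|\psi|\le C$, $|\psi'|\le C/h$, and $h^{-1}\int\psi Q=Q(u)$ for all polynomials $Q$ of degree at most $\ell$. A bump times a suitable polynomial has these properties.

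By (6) and Taylor's theorem,

$$
\frac1m\sum_n\psi(w_n)\beta(u_n)=\beta(u)+O(h^s+1/m+\Delta/h^2)=\beta(u)+O(h^s).
$$

By Lemma A2, the Lasso of $\psi(w_n)y^n$ on $X^n$ over the window estimates the left side to within $Ch^s$. Project onto the unit ball and take a union bound over $u$.

*(b), lower bound.* The term $h_0^s$ was proved in Appendix C with the identity permutation. Let $h=c_2\Delta^{1/(s+2)}$ for a small $c_2$, and assume $h\ge h_0$. Fix an integer $k>K(s+2)/2$.

Let $W$ be uniform. If $|W-\frac12|\le h$, set $V=\frac12+h\xi$ with probability $h^{s-1}$. In all other cases, set $V=W$. Let $\xi$ have density $\frac12$ on $[-1,1]$ in one scenario and $\frac12+\zeta\phi^{(k)}$ in the other. The distribution function of $V$ is, respectively,

$$
G(v)=v\qquad\text{or}\qquad G(v)=v+2\zeta h^s\phi^{(k-1)}\big((v-\tfrac12)/h\big).
$$

Take $U=G(V)$ and $f=c_1G^{-1}$. As in Appendix C, the two curves satisfy (C2) and are at least $ch^s$ apart. By (A6) and convexity, $N$ times the divergence is at most $CNh^{2k}$, which tends to zero.

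In both scenarios, $E(U-W)^2\le C(h^{s+2}+h^{2s+1})\le Ch^{s+2}$. Since $h^{s+2}\ge1/N$, (A1) gives

$$
E\,N^{-1}\sum_n(u_n-w_n)^2\le Cc_2^{s+2}\Delta .
$$

For small $c_2$, Markov's inequality shows that the Spearman condition holds with probability at least $0.99$. Lemma A3 completes the proof. □

## Appendix E. Proof of Theorem 3

*Upper bound.* For covariate $j$, form $T_{n1}$ and $T_{n2}$ with $\theta=\Sigma^{-1}\mathbf e_j$ and the true variance $v$. Identity (2) does not require $\theta$ to be a unit vector, so their means are $\beta_j(u_n)$ and $\beta_j(u_n)^2$.

Select $j$ if, for some $k\in\{1,2\}$ and some run $\mathcal B$ of at least $\sqrt N$ consecutive subjects,

$$
\Big|\sum_{n\in\mathcal B}T_{nk}\Big|>C_3\sqrt{|\mathcal B|\log p}.
$$

We have $|\mathcal B|\ge(\log p)^5$. By Lemma A1, for large $C_3$, all these sums are within the threshold of their means with probability at least $1-1/N$. On this event, no irrelevant covariate is selected.

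Now let $\mu=\sup|\beta_j|\ge C\mu_*$. On an interval of length $\mu^{1/s}\le1$, a Taylor polynomial of $\beta_j$ based in that interval is bounded by $2\mu$. Markov's polynomial inequality gives $\|\beta_j'\|_\infty=O(\mu^{1-1/s})$. Hence $|\beta_j|\ge\mu/2$, with constant sign, on an interval $\Lambda$ of length $b=c\mu^{1/s}$. Note that $Nb\ge cN^{2/3}$.

Suppose first that $\delta\le b/4$. Let $\mathcal B$ contain the subjects with $w_n$ in the middle half of $\Lambda$. Then $|\mathcal B|\ge Nb/3$, and the sum of $T_{n1}$ has mean at least $|\mathcal B|\mu/2$ in absolute value. Since $\mu\ge C\omega^{s/(2s+1)}$, this exceeds twice the threshold for large $C$.

Suppose instead that $\delta>b/4$. Then $\mu=O(\delta^s)$, so for large $C$ we must have $\mu\ge C(\delta\omega)^{s/(4s+2)}$. Let $\mathcal B$ contain the subjects with $w_n$ within $\delta$ of $\Lambda$. Then $|\mathcal B|\le7N\delta$, and $\mathcal B$ includes every subject with $u_n\in\Lambda$. The sum of $T_{n2}$ has mean at least

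$$
Nb\mu^2/8\ge cC^{2+1/s}\sqrt{N\delta\log p},
$$

which again exceeds twice the threshold. In both cases, $j$ is selected.

*Lower bound.* We use the $p$ curves $f\mathbf e_j$. First take $h=\omega^{1/(2s+1)}$, $f(u)=c_1h^s\phi((u-\frac12)/h)$ and the identity permutation. The divergence from the law with $\beta=0$ is at most $Cc_1^2\log p$. Fano's inequality gives the first term of $\mu_*$.

For the second term, take $h=\min\{\delta,(\delta\omega)^{1/(4s+2)}\}$. We may assume $h\ge\omega^{1/(2s+1)}$, so that $\delta\ge N^{-1/3}$. Let $U=W$ if $W>\delta/2$. Otherwise, let $U$ be an independent uniform point of $[0,\delta/2]$. Put $f(u)=c_1h^s\phi'(4u/h-1)$.

Given $W\le\delta/2$, the moments $M_r$ of $f(U)$ satisfy

$$
M_1=0,\qquad M_2\le Cc_1^2h^{2s+1}/\delta,\qquad |M_r|\le2^{2-r}M_2\quad(r\ge2).
$$

Since $EX_j^{2r}\le2^rr!$, the conditional $\chi^2$ divergence from the law with $\beta=0$ is

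$$
\sum_{r\ge2}\frac{EX_j^{2r}}{r!}M_r^2\le CM_2^2 .
$$

It is zero when $W>\delta/2$. Thus $N\,\mathrm{KL}\le Cc_1^4Nh^{4s+2}/\delta\le Cc_1^4\log p$, and Lemma A3 applies for small $c_1$. □
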